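# Whole-Curve Recovery from a Single Distance in Boundary Regression Designs with a Known, Generic Rough Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that one scalar running variable per unit can identify the entire treatment-effect curve of a boundary discontinuity design. The variable may be the signed distance to a smooth border, or the distance to one fixed landmark whose circles cross the border transversally. The locations of the sampled units are unobserved, but the population density of the $d$-dimensional score is known. The results hold for almost every density proportional to a positive realization of a Matérn-type Gaussian field of smoothness $\beta$. For $s$-Hölder potential-outcome regressions, the curve is identified if and only if $s\ge b=\beta+(d-1)/2$. For $s>b$ and sub-exponential outcomes, the minimax expected boundary sup-loss has exact order

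$$\Big(\frac{\log n}{n}\Big)^{\gamma},\qquad \gamma=\frac{s^2}{s(2s+d)+b\kappa(2s+d-1)},\qquad \kappa=\max\Big\{d,\frac{s}{s-b}\Big\}.$$

An explicit least-squares estimator attains this rate. When $s\ge\max\{d,b+1\}$, it does so with the density replaced by an independent sample of $n$ unlabeled locations. In the plane, $\gamma>1/4$ for all large $s$.

## 1 Introduction

In a boundary discontinuity design, treatment switches on across a border in a space of scores. The parameter of interest is the effect curve $\tau(x)$ along that border [Papay et al., 2011, Keele and Titiunik, 2015]. Applied work often replaces the score by a distance, sometimes because confidentiality rules withhold locations.

Two such reductions are in use. The first keeps one number per unit, usually the signed distance to the nearest border point. It is understood to identify a scalar weighted average of $\tau$ [Cattaneo et al., 2026, Section 1].

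The second computes a new distance for every query point. It recovers the whole curve, but in the worst case over unknown continuous planar densities its uniform risk is at least of order $(\log n/n)^{1/4}$ [CausalSmith, 2026]. It also undoes confidentiality, because distances to three non-collinear points determine a location in the plane.

This paper asks whether one number per unit can be enough for the whole curve. The starting point is the hard instance of CausalSmith [2026]. There, an angular tilt of the density interacts with the regression gradient and shifts the conditional mean given distance.

When the density is known, for example from a population map, the same interaction carries information. Each level set of the running variable averages the regression with its own known weights. A rough density changes those weights quickly from one level set to the next, while a smooth regression hardly changes. Neighboring level sets therefore supply many linear equations for nearly the same unknown function.

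The results make this precise for the smooth geometries of Definition 1 and almost every Gaussian-field design of Definition 2. Theorem 1 gives the exact smoothness threshold for identification. Above the threshold, Theorem 2 and Proposition 1 give matching risk bounds, including the logarithm, and Theorem 3 combines them. Sections 3 and 4 define the experiment and the estimator, Section 5 states the results, and Section 6 discusses their scope. The appendices contain the proofs.

## 2 Related Literature

Cattaneo et al. [2026] develop distance-based local-polynomial methods and prove an $n^{-1/4}$ minimax lower bound. CausalSmith [2026] adds the conjectured logarithm and extends the bound to point-indexed and signed rules. Its lower bound hides a regression bump by altering the density. The lower bound here also hides a bump, but the density is fixed, so the concealment must be done with the regression alone. Table 1 compares the planar experiments.

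| Released per unit | Design | Conclusion for the boundary curve |
|---|---|---|
| Full location | Unknown | Stone's [1982] rate $(\log n/n)^{s/(2s+2)}$ |
| One distance for each query point | Unknown, continuous, worst case | Risk at least of order $(\log n/n)^{1/4}$ [CausalSmith, 2026] |
| One distance in total | Known, almost every design of order $\beta$ | Identified iff $s\ge\beta+1/2$; rate $(\log n/n)^\gamma$ for $s>\beta+1/2$ |

Table 1: Information sets and uniform rates when $d=2$.

Learning $\mathbb E[Y\mid X]$ from the laws of $(Y,D)$ and of $X$, where $D$ is a function of $X$, is the "short and long regression" problem. Without restrictions it yields only bounds [Cross and Manski, 2002]. Ecological regression obtains point identification through constancy or coarsening-at-random assumptions [Goodman, 1953, McCartan and Kuriwaki, 2025]. Smoothness plays that role here.

Generic completeness results for instrumental variables [Andrews, 2017] do not apply. Because $D$ is a function of $X$, completeness over $L^2$ fails for every design considered below.

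Two earlier ideas are close to the mechanism. Datta and Stein [2025] use relative smoothness and local differencing to estimate a scalar slope between two fully observed Gaussian fields. Jalali and Yuan [2019] recover several image frames from one superposed snapshot using independent Gaussian masks, a finite-dimensional analogue of the present upper bound. Here the mask is a correlated field whose power decays with frequency, and that decay produces both the threshold and the rate.

The estimator is a two-sample instrumental-variable procedure [Angrist and Krueger, 1992] in sieve form [Newey and Powell, 2003]. Lemma 1 is Milman's net argument, and its use in $\ell_1$ follows Figiel et al. [1977].

## 3 Setup: The Single-Distance Experiment

Fix $d\ge2$, $\beta>0$ and $s>0$, and put

$$a=\beta+d/2,\qquad b=a-1/2,\qquad p=\lceil s\rceil-1,\qquad q=\lceil a\rceil .$$

The norm $\|g\|_{C^s}$ is the sum of the sup norms of the derivatives of order at most $p$ and the $(s-p)$-Hölder seminorms of those of order $p$. The Sobolev space on the whole Euclidean space is $H^t$. A dyadic number is an integer power of two. Points of $Q=[0,1]^d$ are written $z=(r,\theta)$, with $\theta\in[0,1]^{d-1}$.

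The score $X$ takes values in a known compact set $\mathcal X\subset\mathbb R^d$. Treatment is $T=\mathbf 1\{X\in\mathcal A_1\}$ for a known Borel set $\mathcal A_1$, and the observed outcome is $Y=Y(T)$. The running variable is $D=D(X)$ for a known real Borel function $D$.

**Definition 1.** (Regular geometry) *The geometry is regular if there are numbers $\underline D<\overline D$ and a $C^\infty$ local diffeomorphism $\Phi$, defined near $Q$ and one-to-one on $\operatorname{int}Q$, such that $\Phi(Q)\subset\mathcal X$ and the following hold.*

- ***(Level sets.)*** *On $Q$, $D(\Phi(r,\theta))=\underline D+r(\overline D-\underline D)$. Up to a null set, $\Phi(Q)=\{x\in\mathcal X:\underline D\le D(x)\le\overline D\}$.*
- ***(Assignment.)*** *Up to a null set, $\Phi(z)\in\mathcal A_1$ exactly when $z\in Q_1=I_1\times\Theta_1$. Here $I_1$ and $\Theta_1$ are nonempty finite unions of closed dyadic intervals and cubes, and $Q_1\ne Q$.*

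*With $Q_0$ the closure of $Q\setminus Q_1$, the border is $\mathcal B=\Phi(Q_0\cap Q_1)$.*

Two planar examples are central.

- *Signed distance to the border.* Let the border be a smooth simple closed curve $x(\theta)$ in the interior of $\mathcal X$, with unit normal $\mathbf n(\theta)$ pointing into $\mathcal A_1$. Take $\Phi(r,\theta)=x(\theta)+(2r-1)\overline D\,\mathbf n(\theta)$ with $\overline D$ small, and $Q_1=\{r\ge1/2\}$. Then $\mathcal B$ is the whole curve.
- *Distance to a landmark.* Use polar coordinates about the landmark, over a closed range of positive radii. Suppose the edges of the support and the border are disjoint smooth graphs of angle against radius. Straightening those graphs gives $\Phi$, with $I_1=[0,1]$. Then $\mathcal B$ is the part of the border in that range of radii.

**Definition 2.** (Designs of order $\beta$) *Let $G$ be a continuous centered stationary Gaussian field on $\mathbb R^d$ whose spectral density lies between two positive multiples of $(1+|\xi|^2)^{-a}$. On the event $\{\min_{\mathcal X}G>0\}$, put $\bar G=\int_{\mathcal X}G$ and $f=G\mathbf 1_{\mathcal X}/\bar G$. A statement holds for almost every design of order $\beta$ if it holds almost surely on this event.*

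The Matérn field of smoothness $\beta$ is an example. The Cameron–Martin space of $G$ is $H^a$. Hence the positivity event has positive probability, and adding a smooth trend to $G$ on $\mathcal X$ does not change the meaning of "almost every." The field serves only to define that phrase. The density $f$ is fixed in every risk, and the regressions may depend on it arbitrarily.

**Definition 3.** (Law class $\mathcal P_f(s,L)$) *For $L\ge2$, the class consists of the laws of $(Y(0),Y(1),X)$ under which $X$ has density $f$ and the following hold for $t=0,1$.*

- ***(Smoothness.)*** *The regression $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ has a version on $\mathbb R^d$ with $\|\mu_t\|_{C^s}\le L$.*
- ***(Tails.)*** *$\mathbb E[\exp(|Y(t)|/L)\mid X]\le2$.*

*The target is $\tau_P=\mu_1-\mu_0$ on $\mathcal B$.*

**Definition 4.** (Single-distance risk and frontier rate) *Let*

$$\mathfrak R_n(f)=\inf_{\widehat\tau}\ \sup_{P\in\mathcal P_f(s,L)}\mathbb E_P^*\Big[\sup_{x\in\mathcal B}|\widehat\tau(x)-\tau_P(x)|\Big],$$

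*where $\mathbb E^*$ is outer expectation. Each $\widehat\tau(x)$ is a measurable function of an i.i.d. sample $(Y_i,D_i,T_i)_{i\le n}$ and may depend on $f$ and the geometry. For $s>b$, put $\Delta_n=(\log n/n)^\gamma$, where*

$$\kappa=\max\Big\{d,\frac s{s-b}\Big\},\qquad \gamma=\frac{s^2}{s(2s+d)+b\kappa(2s+d-1)} .$$

## 4 Setup: The Two-Sample Estimator

For dyadic $\ell\le1$, let $V_\ell\subset L^2(Q)$ consist of the functions that are polynomials of degree at most $p$ on each dyadic cube of side $\ell$. Let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$.

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_2=1$ that is orthogonal to all polynomials of degree at most $p+q$. For dyadic $\lambda\ge1$, the instruments are

$$\psi_k(r)=\lambda^{1/2}\psi(\lambda r-k),\qquad 0\le k<\lambda .$$

Write $R=(D-\underline D)/(\overline D-\underline D)$. On the event $0<R<1$, the point $Z=\Phi^{-1}(X)$ is almost surely well defined. Units outside this event receive zero weight below.

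**Definition 5.** (Three scales) *For $s>b$, let $w$ be the largest dyadic number at most $\Delta_n^{1/s}$, and let $h$ be the largest dyadic number at most $w^{1+(d-1)/(2s)}$. Let $\lambda$ be the smallest dyadic number at least $C_0h^{-\kappa}$, where $C_0$ is the nonrandom constant of Lemma 3.*

The definition of $\gamma$ gives

$$w^s\asymp\Delta_n,\qquad w^{1/2}h^s\asymp w^{s+d/2}\asymp\lambda^b\sqrt{\frac{\log n}n}. \tag{1}$$

**Definition 6.** (Estimator $\widehat\tau_{n,N}$) *Let $X'_1,\dots,X'_N$ be i.i.d. with density $f$ and independent of the outcome sample. Define $\widehat y\in\mathbb R^\lambda$ and $\widehat A:V_h\to\mathbb R^\lambda$ by*

$$\widehat y_k=\frac1n\sum_{i=1}^n\psi_k(R_i)Y_i,\qquad(\widehat Ag)_k=\frac1N\sum_{j=1}^N\psi_k(R'_j)\,g(Z'_j).$$

*If $f$ is known, replace $\widehat A$ by its expectation and write $N=\infty$. Let $\widehat g=\widehat A^+\widehat y$ be the minimum-norm least-squares solution, and put $\widehat m=\Pi_w\widehat g$.*

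*For $x\in\mathcal B$, choose $z\in Q_0\cap Q_1$ with $\Phi(z)=x$. Choose two closed dyadic cubes of side $w$ containing $z$, one in $Q_1$ and one in $Q_0$. Then $\widehat\tau_{n,N}(x)$ is the difference at $z$ of the corresponding polynomial pieces of $\widehat m$, clipped to $[-2L,2L]$.*

From the outcome sample, the estimator uses only $(Y_i,D_i)$.

## 5 Main Results

Throughout, the geometry is regular and $d\ge2$, $\beta>0$, $s>0$ and $L\ge2$ are fixed.

**Theorem 1.** (Identification Threshold) *For almost every design $f$ of order $\beta$:*

- *If $s\ge b$, any two laws in $\mathcal P_f(s,L)$ with the same distribution of $(Y,D)$ have the same curve $\tau$ on $\mathcal B$.*
- *If $s<b$, there are two laws in $\mathcal P_f(s,L)$ with the same distribution of $(Y,D,T)$ and different curves on $\mathcal B$.*

The threshold exceeds $\beta$ because averaging over a level set smooths the design by $(d-1)/2$ derivatives.

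**Theorem 2.** (Single-Distance Converse) *If $s>b$, then for almost every design $f$ of order $\beta$,*

$$\liminf_{n\to\infty}\frac{\mathfrak R_n(f)}{\Delta_n}>0 .$$

**Proposition 1.** (Expected Upper Bound) *Let $s>b$, and let $N=N_n\le\infty$ satisfy*

$$N\ge n\max\{1,\lambda^2w^{2s+d+1}\}. \tag{2}$$

*For almost every design $f$ of order $\beta$, there is $C<\infty$ such that, for all large $n$,*

$$\sup_{P\in\mathcal P_f(s,L)}\mathbb E_P^*\Big[\sup_{x\in\mathcal B}|\widehat\tau_{n,N}(x)-\tau_P(x)|\Big]\le C\Delta_n .$$

*For large $n$, condition (2) holds with $N=n$ if $s\ge\max\{d,b+1\}$, and with $N=n^3$ for every $s>b$.*

**Theorem 3.** (Matched Frontier Rate) *If $s>b$, then for almost every design $f$ of order $\beta$,*

$$0<\liminf_{n\to\infty}\frac{\mathfrak R_n(f)}{\Delta_n}\le\limsup_{n\to\infty}\frac{\mathfrak R_n(f)}{\Delta_n}<\infty .$$

The three scales explain the exponent. A bump of height $w^s$ and width $w$ has root-mean-square size $h^s$ on a level set. To distinguish it from variation elsewhere on that level set, the regression must be resolved at scale $h$.

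This places two demands on the instruments. They must outnumber the $h^{-d}$ unknowns. Their signal $h^s\lambda^{-b}$ must also exceed the variation $\lambda^{-s}$ that the regression itself can have at frequency $\lambda$. These demands are the two terms in $\kappa$. Inverting the equations multiplies the noise by $\lambda^b$, which gives (1).

For $d=2$ and $s\ge2\beta+1$,

$$\gamma=\frac{s^2}{2s^2+2s+(2\beta+1)(2s+1)} .$$

For example, $\gamma=6/23$ at $(s,\beta)=(3,1/4)$ and $\gamma=8/29$ at $(s,\beta)=(4,1/2)$. Both exceed $1/4$, and $N=n$ suffices in both cases.

## 6 Discussion and Extensions

Under the stated conditions, the pooled running variable contains the full pattern of effect heterogeneity along the border, and a list of unlabeled locations is enough to extract it. The exponent $\gamma$ is always below the location-based value $s/(2s+d)$, but both tend to $1/2$ as $s$ grows. There is no conflict with the earlier $(\log n/n)^{1/4}$ bound, whose alternatives vary an unknown density.

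The smoothness gap is a substantive assumption. It fails if mean outcomes track population density at fine scales. Roughness of the design is essential as well. For a positive $C^\infty$ density, such as the uniform one, the construction in the proof of Theorem 1 gives non-identification at every $s$.

If the range of $D$ splits into finitely many intervals, each with a regular geometry, the results apply interval by interval. With landmark distance, this allows kinks in the border.

**Open questions.** The rate at $s=b$ is not determined here. The estimator uses $s$, $\beta$ and $C_0$, and adaptation is not studied. Log-Gaussian designs and measurement error in $D$ are not covered. The lower bounds use binary outcomes and do not settle submodels with independent additive errors.

# Appendices

## A Gaussian Tools

In Appendices A to C, probabilities refer to the unconditioned law of $G$. Constants in variance and probability bounds are nonrandom. Constants in pathwise bounds may also depend on $\min_{\mathcal X}G$ and $\max_{\mathcal X}G$. Write $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing, $|\cdot|$ for the Euclidean norm, and $(\omega\otimes v)(r,\theta)=\omega(r)v(\theta)$.

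**Lemma 1.** (Gaussian Maps on Subspaces) *Let $\Gamma$ be a random linear map from a $k$-dimensional normed space into a separable Banach space. Suppose that, for every unit $v$, the vector $\Gamma v$ is centered Gaussian, $\mathbb E\|\Gamma v\|\le M$, and each unit linear functional of $\Gamma v$ has standard deviation at most $\sigma$.*

*(i) For $t>0$, $\|\Gamma\|\le C(M+\sigma\sqrt{k+t})$ with probability at least $1-e^{-t}$.*

*(ii) Suppose also that $\mathbb E\|\Gamma v\|\ge c_1M$ for all unit $v$. There is $c_2=c_2(c_1)\in(0,1)$ such that, if $k\le c_2M^2/\sigma^2$, then $\inf_{\|v\|=1}\|\Gamma v\|\ge c_1M/4$ with probability at least $1-2e^{-c_2M^2/\sigma^2}$.*

*Proof.* By Gaussian concentration, each tail of $\|\Gamma v\|-\mathbb E\|\Gamma v\|$ at level $u$ has probability at most $e^{-u^2/(2\sigma^2)}$. A union bound over a $1/2$-net of the unit sphere, with at most $5^k$ points, proves (i).

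For (ii), part (i) with $t=M^2/\sigma^2$ gives $\|\Gamma\|\le C'M$. A net of mesh $c_1/(4C')$ has at most $e^{C''k}$ points. At each of them, $\|\Gamma v\|\ge c_1M/2$ except with probability $e^{-c_1^2M^2/(8\sigma^2)}$. For small $c_2$, a union bound and the triangle inequality finish the proof. □

Let $F=(G\circ\Phi)\,|\det\Phi'|$ on $Q$, so that $Z$ has sub-density $F/\bar G$. For $\phi\in L^2(Q)$, extended by zero, let $\operatorname{sd}(\phi)$ denote the standard deviation of $\langle F,\phi\rangle$.

**Lemma 2.** (The Design in the Chart)

*(i) $\operatorname{sd}(\phi)\lesssim\|\phi\|_{H^{-a}}$. In particular, $\operatorname{sd}(\omega\otimes v)\lesssim\|\omega\|_{H^{-a}(\mathbb R)}\|v\|_2$.*

*(ii) $|\langle\phi,u\rangle|\lesssim\|u\|_{H^a}\operatorname{sd}(\phi)$ for all $u\in C_c^\infty(\operatorname{int}Q)$. In particular, $\operatorname{sd}(\phi)\asymp\|\phi\|_{H^{-a}}$ for $\phi$ supported in a fixed compact subset of $\operatorname{int}Q$.*

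*(iii) In any dimension, suppose $\phi$ is orthogonal, on each dyadic cube of side $\ell\le1$, to the polynomials of degree at most $q$. Then $\|\phi\|_{H^{-a}}\lesssim\ell^a\|\phi\|_2$.*

*Proof.* Let $\widetilde\phi$ equal $\phi\circ\Phi^{-1}$ on $\Phi(\operatorname{int}Q)$ and zero elsewhere. Then $\langle F,\phi\rangle=\langle G,\widetilde\phi\rangle$, so $\operatorname{sd}(\phi)\asymp\|\widetilde\phi\|_{H^{-a}}$.

Put $\mathcal J=|\det\Phi'|$, and let $\chi$ be a smooth cutoff that equals one on $Q$ and is supported in the domain of $\Phi$. Changing variables gives

$$\langle\widetilde\phi,v\rangle=\langle\phi,\chi\mathcal J\,(v\circ\Phi)\rangle,\qquad\langle\phi,u\rangle=\langle\widetilde\phi,\widetilde{u/\mathcal J}\rangle .$$

Use a finite partition of unity subordinate to sets on which $\Phi$ is a diffeomorphism. It shows that $v\mapsto\chi\mathcal J(v\circ\Phi)$ and $u\mapsto\widetilde{u/\mathcal J}$ are bounded in the $H^a$ norm. Duality gives (i) and (ii).

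For (iii), let $\Pi$ project onto those piecewise polynomials. The Bramble–Hilbert lemma gives $\|u-\Pi u\|_2\lesssim\ell^j\|u\|_{H^j}$ for $j=0$ and $j=q$, and interpolation gives the case $j=a$. Now use $\langle\phi,u\rangle=\langle\phi,u-\Pi u\rangle$. □

## B Instrument Strength and Approximation Error

For bounded $g$ on $Q$, define $\Lambda g=(\langle F,\psi_kg\rangle)_{0\le k<\lambda}$. For $c\in\mathbb R^\lambda$, put $\omega_c=\sum_kc_k\psi_k$. A slab of width $\ell$ is a set $I\times[0,1]^{d-1}$, where $I$ is a dyadic interval of length $\ell$.

**Lemma 3.** (Singular Values of the Design) *For dyadic $\ell\in[1/\lambda,1]$ and fixed $g\in V_\ell$,*

$$\mathbb E|\Lambda g|^2\asymp\lambda^{-2b}\|g\|_2^2,\qquad\operatorname{sd}(\omega_cg)\lesssim\lambda^{-a}\ell^{-1/2}|c|\,\|g\|_2 . \tag{3}$$

*Moreover, there is a nonrandom $C_0\ge1$ such that, almost surely, for all large dyadic $\lambda$, all such $\ell$ and all $g\in V_\ell$,*

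$$|\Lambda g|\lesssim\lambda^{-b}\{1+(\lambda\ell^d)^{-1/2}\}\|g\|_2, \tag{4}$$

$$|\Lambda g|\gtrsim\lambda^{-b}\|g\|_2\qquad\text{if }\lambda\ell^d\ge C_0 . \tag{5}$$

*Proof.* *Step 1 (variances).* On each cube of side $1/\lambda$, the function $\omega_cg$ is orthogonal to polynomials of degree at most $q$. Lemma 2(i) and (iii) therefore give $\operatorname{sd}(\omega_cg)\lesssim\lambda^{-a}\|\omega_cg\|_2$. Since $\sup_r\|g(r,\cdot)\|_2^2\lesssim\ell^{-1}\|g\|_2^2$, the second part of (3) follows.

Choose a nonnegative $\chi_0\in C_c^\infty((0,1)^d)$ with $\chi_0(r,\theta)\psi(r)\not\equiv0$, and set

$$u(z)=\psi_k(r)\,g(z)\sum_{\nu\in\mathbb Z^d}\chi_0(\lambda z-\nu).$$

Rescale each cube of side $1/\lambda$ and use the equivalence of norms on polynomials. This gives $\langle\psi_kg,u\rangle\gtrsim\|\psi_kg\|_2^2$. It also gives $\|u\|_{H^j}\lesssim\lambda^j\|\psi_kg\|_2$ for $j=0$ and $j=q$, and hence for $j=a$.

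Lemma 2(ii) now shows that $\operatorname{sd}(\psi_kg)\asymp\lambda^{-a}\|\psi_kg\|_2$. The same rescaling gives $\sum_k\|\psi_kg\|_2^2\asymp\lambda\|g\|_2^2$. Since $2a-1=2b$, this proves the first part of (3).

*Step 2 (uniformity).* Restrict $\Lambda$ to the elements of $V_\ell$ supported in one slab of width $\ell$. The first and second moments of a Gaussian norm are comparable, so Lemma 1 applies with

$$k\asymp\ell^{1-d},\qquad M\asymp\lambda^{-b},\qquad\sigma\asymp\lambda^{-a}\ell^{-1/2},\qquad M^2/\sigma^2\asymp\lambda\ell .$$

Part (i), with $t=\sqrt\lambda\le\ell^{1-d}+\lambda\ell$, gives (4) on this slab. If $\lambda\ell^d\ge C_0$ with $C_0$ large, part (ii) gives (5), and in that case $\lambda\ell\ge\sqrt\lambda$.

Each failure probability is at most $2e^{-c\sqrt\lambda}$, and there are at most $2\lambda$ slabs of all widths. The Borel–Cantelli lemma therefore applies. Distinct slabs of the same width affect disjoint coordinates of $\Lambda g$, so the slab bounds add in squares. □

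**Lemma 4.** (Approximation Error) *Suppose (4) holds at $\lambda$, and $\|m-\Pi_\ell m\|_\infty\lesssim\ell^s$ for all dyadic $\ell\le1$. Let $\lambda^{-1/d}\le h\le w\le1$, with $h$ and $w$ dyadic, and let $S$ be a slab of width $w$. Then*

$$|\Lambda\{\mathbf 1_S(\Pi_{1/\lambda}m-\Pi_hm)\}|\lesssim\lambda^{-b}w^{1/2}\big(h^s+\lambda^{b-s-\beta}\log\lambda\big), \tag{6}$$

$$\max_k\big|\{\Lambda(m-\Pi_{1/\lambda}m)\}_k\big|\lesssim\lambda^{-s-1/2}. \tag{7}$$

*Proof.* The function in (6) is the sum, over dyadic $\ell\in[1/\lambda,h)$, of $\mathbf 1_S(\Pi_\ell m-\Pi_{2\ell}m)$. Each term lies in $V_\ell$ and has $L^2$ norm $O(w^{1/2}\ell^s)$. By (4), the left side of (6) is at most a constant times

$$\lambda^{-b}w^{1/2}\Big(\sum_\ell\ell^s+\lambda^{-1/2}\sum_\ell\ell^{s-d/2}\Big).$$

The first sum is $O(h^s)$. If $s>d/2$, the second term is $O(\lambda^{-1/2}h^{s-d/2})=O(h^s)$. Otherwise it is $O(\lambda^{(d-1)/2-s}\log\lambda)$, and $(d-1)/2=b-\beta$.

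Bound (7) follows from $\|\psi_k\|_1\le\lambda^{-1/2}$ and the boundedness of $F$. □

## C Hiding a Bump under a Fixed Design

The set $Q_0\cap Q_1$ contains a common face of two dyadic cubes, and hence a closed line segment $\Sigma\subset\operatorname{int}Q$. Fix the following objects:

- a closed dyadic cube $\Theta^\circ\subset\operatorname{int}\Theta_1$, and a nonzero smooth $\Xi\ge0$ supported in it;
- cutoffs $\eta_0,\eta\in C_c^\infty(0,1)$, with $\eta_0=1$ near the $r$-projection of $\Sigma$ and $\eta=1$ near $\operatorname{supp}\eta_0$;
- an even $\varphi\in C_c^\infty(-1,1)$ that equals one near zero.

Define

$$\mathsf Sg(r)=\int_{\Theta_1}g(r,\theta)F(r,\theta)\,d\theta .$$

This operator commutes with multiplication by functions of $r$. When $G>0$ on $\mathcal X$, both $\mathsf S1$ and $\mathsf S\Xi$ are bounded away from zero.

Let $(\Psi_{jk})_{j\ge0}$ be a sufficiently smooth, compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$, with the scaling functions included at level zero. The standard facts used below [Meyer, 1992] are

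$$\Big\|\sum_{j,k} c_{jk}\Psi_{jk}\Big\|_{H^{\pm a}}^2\asymp\sum_{j,k}2^{\pm2aj}c_{jk}^2,\qquad\Big\|\sum_kc_k\Psi_{jk}\Big\|_{C^t}\lesssim2^{j(t+1/2)}\max_k|c_k| \tag{8}$$

for $0\le t\le\max\{s,q\}$, where $C^0$ carries the sup norm.

For a nonrandom $v=v(\theta)$ with $\|v\|_2\lesssim1$, expand

$$\eta\,\mathsf Sv=\sum_{j,k}2^{-aj}\zeta_{jk}\Psi_{jk}. \tag{9}$$

Only $O(2^j)$ terms at level $j$ are nonzero. For any finitely supported $c$,

$$\sum c_{jk}\zeta_{jk}=\Big\langle F,\Big(\eta\sum2^{aj}c_{jk}\Psi_{jk}\Big)\otimes v\mathbf 1_{\Theta_1}\Big\rangle .$$

By Lemma 2(i) and (8), this variable has standard deviation $O(|c|)$. Thus $(\zeta_{jk})$ is a centered Gaussian family whose covariance is at most a constant times the identity.

**Lemma 5.** (Hidden Bump) *Let $s>b$. Let $w$ be a small dyadic number, and let $h$ be the largest dyadic number at most $w^{1+(d-1)/(2s)}$. For each $(r_*,\theta_*)\in\Sigma$, there is an event of probability at least $1-Cw^2$ with the following property.*

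*Suppose the event occurs, $G>0$ on $\mathcal X$, and $w$ is below a threshold depending only on $\min_{\mathcal X}G$ and $\max_{\mathcal X}G$. Then there is a function $g$, supported in a fixed compact subset of $\operatorname{int}Q$, such that*

$$\|g\|_{C^s}\lesssim1,\qquad\Big\|g-w^s\varphi\Big(\frac{r-r_*}w\Big)\varphi\Big(\frac{|\theta-\theta_*|}w\Big)\Big\|_\infty\lesssim h^s,\qquad\|\mathsf Sg\|_2\lesssim w^{s+d/2}h^{b\kappa}.$$

*Proof.* In this proof, $\lambda$ is the largest dyadic number at most $c_0h^{-\kappa}$, where the small nonrandom constant $c_0$ is fixed in Step 4. Since $\kappa\ge2$, we have $\lambda w\ge\lambda h\gtrsim1/h\ge1/w$. Put

$$W=[r_*-w,r_*+w],\qquad u(\theta)=w^{-(d-1)/2}\varphi(|\theta-\theta_*|/w),$$

so that $\|u\|_2\lesssim1$. Call a function $v$ *$h$-smooth* if $\|v(h\,\cdot)\|_{C^s}\lesssim1$.

*Step 1 (reduction).* Apply (9) with $v=u$ and with $v=\Xi$. Outside an event of probability $O(w^2)$, both expansions satisfy

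$$|\zeta_{jk}|\le C\sqrt{j+\log(1/w)}\quad\text{for all }j,k. \tag{10}$$

Steps 2 and 3 split $\eta\,\mathsf Sv=U_v+B_v$. In both steps $\|U_v\|_{C^s}\lesssim h^{-s}$, and $B_v$ involves only levels $2^j\ge1/w$, with coefficients no larger than those in (9).

By (8) and (10), $\|B_v\|_\infty\to0$ as $w\to0$. Hence $U_v$ is bounded, and it is $h$-smooth by the interpolation inequality for Hölder norms. Also, $U_\Xi$ is bounded away from zero near $\operatorname{supp}\eta_0$. Therefore $\rho=\eta_0U_u/U_\Xi$ is $h$-smooth, and near $W$,

$$\mathsf S(u-\rho\,\Xi)=B_u-\rho B_\Xi .$$

It suffices to find an $h$-smooth function $v^\star(r,\theta)$, vanishing for $\theta\notin\Theta^\circ$, such that

$$\|B_u-\rho B_\Xi-\mathsf Sv^\star\|_{L^2(W)}\lesssim w^{1/2}\lambda^{-b}. \tag{11}$$

Indeed, since $w^{s+(d-1)/2}\asymp h^s$, all three claims then hold for

$$g=w^{s+(d-1)/2}\varphi\Big(\frac{r-r_*}w\Big)\{u(\theta)-\rho(r)\Xi(\theta)-v^\star(r,\theta)\}.$$

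*Step 2 (the case $\kappa>d$).* Here $\lambda^{s-b}\asymp h^{-s}$. Put $t_j=(\lambda2^{-j})^{(s-b)/2}$ for $2^j\le\lambda$, and $t_j=0$ otherwise. Define $U_v$ by clipping each $\zeta_{jk}$ in (9) to $[-t_j,t_j]$. By (8),

$$\|U_v\|_{C^s}\lesssim\sum_{2^j\le\lambda}2^{(s-b)j}t_j\lesssim\lambda^{s-b}\asymp h^{-s}.$$

Let $\lambda_1=\lambda(\lambda w)^{-1/(4a)}$, so that $\lambda_1\ge1/w$. For $2^j<\lambda_1$, the threshold $t_j$ exceeds a fixed positive power of $1/w$. By (10), nothing is clipped at those levels.

It follows that $\|B_v\|_{L^2(W)}$ is at most

$$\Big\{\sum2^{-2aj}(|\zeta_{jk}|-t_j)_+^2\Big\}^{1/2},$$

where the sum runs over wavelets with $2^j\ge\lambda_1$ whose supports meet $W$. The second moment of this quantity is at most

$$C\sum_jw\,2^{-2bj}e^{-ct_j^2}\lesssim w\lambda^{-2b}=\lambda^{-2a}\lambda w .$$

As a function of $\zeta$, its Lipschitz constant is at most $\lambda_1^{-a}=\lambda^{-a}(\lambda w)^{1/4}$. Gaussian concentration therefore bounds it by $Cw^{1/2}\lambda^{-b}$, except with probability $e^{-c\sqrt{\lambda w}}$. Thus (11) holds with $v^\star=0$.

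*Step 3 (the case $\kappa=d$: the signal to cancel).* Let $U_v$, $B'_v$ and $B''_v$ be the parts of (9) with $2^j<1/h$, with $1/h\le2^j<\lambda$, and with $2^j\ge\lambda$. Put $B_v=B'_v+B''_v$.

The function $\eta\,\mathsf Sv$ is bounded, so its level-$j$ coefficients are $O(2^{-j/2})$. Hence $\|U_v\|_{C^t}\lesssim h^{-t}$ for $t=s$ and $t=q$. Step 1 therefore applies, and $\rho(h\,\cdot)$ is also bounded in $C^q$. Define

$$\|\omega\|_*^2=\int|\widehat\omega(\xi)|^2(h^{-2}+\xi^2)^{-a}d\xi=h^{2a+1}\|\omega(h\,\cdot)\|_{H^{-a}}^2 .$$

Multiplication by a $C^q$ function is bounded on $H^{\pm a}$, so $\|\rho\omega\|_*\lesssim\|\omega\|_*$.

Fix an interval $I=[(i-1)h,(i+1)h]$, with $i$ an integer, that meets $W$. There are $O(2^jh)$ wavelets meeting $I$ at each level $2^j\ge1/h$. By Gaussian concentration, except with probability $Ce^{-\lambda h}$, both expansions satisfy

$$\sum\zeta_{jk}^2\lesssim\lambda h,\qquad\|B''_v\|_{L^2(I)}\lesssim\lambda^{-a}\sqrt{\lambda h}, \tag{12}$$

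where the sum runs over the wavelets of $B'_v$ that meet $I$.

Let $B$ be the corresponding part of $B'_v$. By (8), $h^{-a}\|B\|_2+\|B\|_{H^a}\lesssim\sqrt{\lambda h}$. The left side is equivalent to the norm dual to $\|\cdot\|_*$. With $B^\circ=B'_u-\rho B'_\Xi$, we conclude that

$$|\langle\omega,B^\circ\rangle|\lesssim\sqrt{\lambda h}\,\|\omega\|_*\qquad\text{for all }\omega\in L^2(I). \tag{13}$$

*Step 4 (cancellation by small bumps).* Choose a nonzero $\phi\in C_c^\infty((0,1)^{d-1})$ orthogonal to all polynomials of degree at most $q$. Place a copy $\phi_\nu(\theta)=\phi(\theta/h-\nu)$ in each of the $J\asymp h^{1-d}$ dyadic cubes of side $h$ in $\Theta^\circ$. Let $\mathcal V$ be their span. Then $\|\sum c_\nu\phi_\nu\|_2\asymp J^{-1/2}|c|$.

For $v\in\mathcal V$, Lemma 2(iii) gives

$$\int|\widehat v(\xi')|^2(1+\xi^2+|\xi'|^2)^{-a}d\xi'\lesssim\min\{h^{2a},|\xi|^{-2a}\}\|v\|_2^2\asymp(h^{-2}+\xi^2)^{-a}\|v\|_2^2 .$$

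For $v=\phi_\nu$ the reverse bound also holds, because a fixed fraction of the mass of $|\widehat\phi_\nu|^2$ lies in $|\xi'|\le1/h$. By Lemma 2, for $\omega\in L^2(I)$,

$$\operatorname{sd}(\omega\otimes v)\lesssim\|\omega\|_*\|v\|_2,\qquad\operatorname{sd}(\omega\otimes\phi_\nu)\asymp J^{-1/2}\|\omega\|_* .$$

Let $E_I\subset L^2(I)$ consist of the functions that are polynomials of degree at most $q$ on each dyadic interval of length $1/\lambda$. Its dimension is $2(q+1)\lambda h\le Cc_0J$. Consider the map

$$\Gamma:(E_I,\|\cdot\|_*)\to\ell_1^J,\qquad\Gamma\omega=(\langle F,\omega\otimes\phi_\nu\rangle)_\nu .$$

It satisfies the moment conditions of Lemma 1(ii) with $M\asymp\sqrt J$ and $\sigma\asymp1$, and the constants do not depend on $c_0$. Fix $c_0$ small enough for that lemma. Then $\lambda h\asymp J$, and except with probability $2e^{-cJ}$,

$$\|\Gamma\omega\|_1\gtrsim\sqrt J\,\|\omega\|_*\qquad\text{for all }\omega\in E_I .$$

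By (13), the map $\Gamma\omega\mapsto\langle\omega,B^\circ\rangle$ is a linear functional of norm $O(1)$ on a subspace of $\ell_1^J$. The Hahn–Banach theorem represents it by a vector $c$ with $\max_\nu|c_\nu|\lesssim1$. Thus $v_I=\sum c_\nu\phi_\nu$ is $h$-smooth, $\|v_I\|_2\lesssim1$, and $B^\circ-\mathsf Sv_I$ is orthogonal to $E_I$.

*Step 5 (the residual).* Let $P^\perp$ project $L^2(I)$ onto $E_I^\perp$. For $\omega\in E_I^\perp$, Lemma 2(iii) gives $\|\omega\|_*\le\|\omega\|_{H^{-a}}\lesssim\lambda^{-a}\|\omega\|_2$. Hence (13) yields $\|P^\perp B^\circ\|_2\lesssim\lambda^{-a}\sqrt J$.

Since $v_I$ is random, $P^\perp\mathsf S$ must be bounded on all of $\mathcal V$. Decompose $E_I^\perp$ into the successive orthogonal differences of the piecewise-polynomial spaces at lengths $2^{-j}/\lambda$. The $j$th difference has dimension $O(2^jJ)$, and its unit elements have $H^{-a}$ norm $O((2^j\lambda)^{-a})$.

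For unit $v\in\mathcal V$, Lemma 2(i) therefore gives $\mathbb E\|P^\perp\mathsf Sv\|_2^2\lesssim\lambda^{-2a}J$. Every unit functional of $P^\perp\mathsf Sv$ has standard deviation $O(\lambda^{-a})$. By Lemma 1(i) with $k=t=J$, the operator norm of $P^\perp\mathsf S$ on $\mathcal V$ is $O(\lambda^{-a}\sqrt J)$, except with probability $e^{-J}$. Together with (12), this gives

$$\|B_u-\rho B_\Xi-\mathsf Sv_I\|_{L^2(I)}\lesssim\lambda^{-a}\sqrt J\asymp h^{1/2}\lambda^{-b}.$$

There are $O(w/h)$ intervals $I$, so the total failure probability is $O(w^2)$. Take an $h$-smooth partition of unity $(\chi_I)$ on $W$ subordinate to these intervals, and put $v^\star=\sum_I\chi_I\otimes v_I$. Summing the squared bounds proves (11). □

## D Reproducibility Note

The proofs have not been machine checked, and they use no theorem of CausalSmith [2026]. Besides textbook facts on Gaussian concentration, Sobolev spaces and wavelets, they use Fano's inequality and the scalar and matrix Bernstein inequalities.

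The matrix inequality is used in the following form [Tropp, 2012, Theorem 1.6]. Let $M_j$ be independent centered $d_1\times d_2$ matrices with norms at most $B$. If $\|\sum\mathbb EM_jM_j^\top\|$ and $\|\sum\mathbb EM_j^\top M_j\|$ are at most $v$, then

$$\Pr\Big\{\Big\|\sum M_j\Big\|\ge t\Big\}\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).$$

## E Proofs of the main results

For $P\in\mathcal P_f(s,L)$, let $m=\mu_t\circ\Phi$ on $Q_t$. The jumps of $m$ lie on faces of dyadic cubes of a fixed size. Taylor's theorem therefore gives $\|m-\Pi_\ell m\|_\infty\lesssim\ell^s$, uniformly in $P$. Also,

$$\mathbb E_P[\psi_k(R)Y]=(\Lambda m)_k/\bar G. \tag{14}$$

*Proof of Proposition 1.* Fix a design for which (4) and (5) hold. Probabilities now refer to the samples. By (1) and $2b>1$, we have $\lambda\lesssim n/\log n$.

*Step 1 (the empirical operator).* Let $A=\mathbb E\widehat A$, which is $\Lambda/\bar G$ restricted to $V_h$. By (5), $A$ is injective and $\|A^+\|\lesssim\lambda^b$.

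In a cube-by-cube orthonormal basis of $V_h$, the matrix $\widehat A$ is an average of rank-one matrices $\boldsymbol\psi(R')\mathbf e(Z')^\top$. Here $|\boldsymbol\psi|^2\lesssim\lambda$ and $|\mathbf e|^2\lesssim h^{-d}\le\lambda$, and both vectors have second-moment matrices of bounded norm. Condition (2) and relation (1) give $N\gtrsim\lambda^{2b+2}w\log n$. By matrix Bernstein, with probability $1-O(1/n)$,

$$\|\widehat A-A\|\lesssim\sqrt{\frac{\lambda\log n}N}\lesssim\lambda^{-b}(\lambda w)^{-1/2}.$$

Since $\lambda w\to\infty$, on this event $\widehat A$ is injective and $\|\widehat A^+\|\lesssim\lambda^b$. The identity

$$\widehat A^+-A^+=\widehat A^+(A-\widehat A)A^++(\widehat A^*\widehat A)^{-1}(\widehat A-A)^*(\mathrm{Id}-AA^+)$$

then gives $\|\widehat A^+-A^+\|\lesssim\lambda^b(\lambda w)^{-1/2}$.

*Step 2 (decomposition).* Put $g_h=\Pi_hm$ and $\varepsilon=(\widehat y-\mathbb E\widehat y)-(\widehat A-A)g_h$. By (14),

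$$\widehat g-g_h=\widehat A^+\{\varepsilon+\Lambda(m-g_h)/\bar G\}.$$

Let $e$ belong to a cube-by-cube orthonormal basis of $V_w$, and let $S$ be the slab of width $w$ containing its support. Put $c=(A^+)^*e$ and $\widehat c=(\widehat A^+)^*e$.

Both $A$ and $\widehat A$ are block diagonal across slabs. Hence $c$ and $\widehat c$ are supported on the $\lambda w$ coordinates that belong to $S$, and

$$\langle e,\widehat g-g_h\rangle=c\cdot\varepsilon+(\widehat c-c)\cdot\varepsilon+\widehat c\cdot\Lambda\{\mathbf 1_S(m-g_h)\}/\bar G. \tag{15}$$

*Step 3 (stochastic terms).* For any nonrandom $c$, the variable $c\cdot\varepsilon$ is a difference of centered averages of $\omega_c(R)Y$ and $\omega_c(R')g_h(Z')$. Moreover, $\|\omega_c\|_2=|c|$, $\|\omega_c\|_\infty\lesssim\sqrt\lambda\,|c|$, and $g_h$ is bounded. The tail condition and Bernstein's inequality give

$$|c\cdot\varepsilon|\lesssim|c|\Big(\sqrt{\frac{\log n}n}+\frac{\sqrt\lambda\log n}n\Big)\lesssim|c|\sqrt{\frac{\log n}n}$$

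with probability $1-O(n^{-2})$.

Apply this bound to the $O(n)$ vectors $(A^+)^*e$ and to the $\lambda$ coordinate vectors. The first term of (15) is then $O(\lambda^b\sqrt{\log n/n})$. The second is at most $|\widehat c-c|\sqrt{\lambda w}\max_k|\varepsilon_k|$, which has the same order by Step 1.

*Step 4 (bias and conclusion).* Because $\kappa\ge s/(s-b)$, we have $\lambda^{b-s}\le h^s$. Lemma 4 gives

$$|\Lambda\{\mathbf 1_S(m-g_h)\}|\lesssim\lambda^{-b}w^{1/2}h^s+\sqrt{\lambda w}\,\lambda^{-s-1/2}\lesssim\lambda^{-b}w^{1/2}h^s .$$

So the last term of (15) is $O(w^{1/2}h^s)$. By (1), all three terms are $O(w^{s+d/2})$. Since $\Pi_wg_h=\Pi_wm$, with probability $1-O(1/n)$,

$$\|\widehat m-m\|_\infty\lesssim w^{-d/2}\max_e|\langle e,\widehat g-g_h\rangle|+w^s\lesssim w^s\asymp\Delta_n .$$

The boundary loss is at most $\min\{2\|\widehat m-m\|_\infty,4L\}$, which proves the risk bound.

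Finally, if $s\ge\max\{d,b+1\}$, then $\kappa\le s$, so $\lambda^2w^{2s+d+1}\lesssim h^{-2s}w^{2s+d+1}\asymp w^2\to0$. For every $s>b$, $\lambda\le n$ eventually. This proves both claims about (2). □

*Proof of Theorem 2.* For each small dyadic $w$, choose $K\asymp1/w$ points $z_1,\dots,z_K\in\Sigma$ at mutual distance at least $4w$. The event in Lemma 5 fails at one of them with probability $O(w)$, which is summable over dyadic $w$.

Thus, for almost every design and all small $w$, the functions $g_1,\dots,g_K$ of that lemma exist. They satisfy $g_j(z_i)=w^s\mathbf 1\{i=j\}+o(w^s)$.

Take $w$ as in Definition 5. Let $P_j$ have outcomes in $\{-1,1\}$, with $\mu_0=0$ and $\mu_1=\delta\widetilde g_j$. Here $\widetilde g_j$ is $g_j\circ\Phi^{-1}$ extended by zero. Let $P_0$ have $\mu_0=\mu_1=0$. For a small constant $\delta>0$, all these laws belong to $\mathcal P_f(s,L)$.

The law of $(D,T)$ is the same under all of them. Under $P_j$, the conditional mean of $Y$ given $(D,T)$ is $\delta\,\mathsf Sg_j(R)/\mathsf S1(R)$ when $T=1$ and $0<R<1$, and it is zero otherwise. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the laws of the observed samples satisfy

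$$\mathrm{KL}(P_j^n,P_0^n)\lesssim n\delta^2\|\mathsf Sg_j\|_2^2\lesssim n\delta^2w^{2s+d}h^{2b\kappa}\asymp\delta^2\log n .$$

Also $\log K\asymp\log n$. For small $\delta$ and large $n$, Fano's inequality shows that every test among $P_1,\dots,P_K$ has average error probability at least $1/2$.

The targets are pairwise $\delta w^s/2$-separated in the maximum norm over $\Phi(z_1),\dots,\Phi(z_K)\in\mathcal B$. Decoding by the nearest target gives $\mathfrak R_n(f)\ge\delta w^s/8\asymp\Delta_n$. □

*Proof of Theorem 1.* *Step 1 (non-identification for $s<b$).* Fix $z_*=(r_*,\theta_*)\in\Sigma$. Choose $u\in C_c^\infty((0,1)^{d-1})$ with $u(\theta_*)=1$, and choose $\Xi$ so that $\Xi(\theta_*)=0$.

Almost surely, the coefficients in (9) for $v=u$ and $v=\Xi$ satisfy $\sup_{j,k}|\zeta_{jk}|/\sqrt{j+1}<\infty$. Since $\sum_j2^{(s-b)j}\sqrt{j+1}<\infty$, (8) shows that $\eta\,\mathsf Su$ and $\eta\,\mathsf S\Xi$ belong to $C^s$. Hence

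$$g=\eta_0(r)\Big\{u(\theta)-\frac{\mathsf Su(r)}{\mathsf S\Xi(r)}\,\Xi(\theta)\Big\}$$

belongs to $C^s$, with $\mathsf Sg=0$ and $g(z_*)=1$.

As in the preceding proof, take binary outcomes with $\mu_0=0$ and either $\mu_1=\delta\widetilde g$ or $\mu_1=0$. The two laws give the same distribution to $(Y,D,T)$, and their curves differ at $\Phi(z_*)$.

*Step 2 (an almost-sure property).* For identification it suffices to treat $s=b$ with arbitrary $L$, because the Hölder classes are nested. For a standard normal $\mathcal N$, let

$$\Omega_K(v)=\mathbb E(\sqrt v\,|\mathcal N|-K)_+^2 .$$

As a function of $v\ge0$, this is continuous, nondecreasing and convex. It is positive for $v>0$.

Fix a dyadic $h$, a function $g\in V_h$ and a positive integer $K$. Put

$$\delta_\lambda=\lambda^b\operatorname{dist}\big(\Lambda g,[-K\lambda^{-a},K\lambda^{-a}]^\lambda\big).$$

By Jensen's inequality and (3),

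$$\mathbb E\delta_\lambda^2=\frac1\lambda\sum_k\Omega_K\big(\lambda^{2a}\operatorname{sd}(\psi_kg)^2\big)\ge\Omega_K(c\|g\|_2^2),$$

where $c>0$ does not depend on $h$, $g$ or $K$.

The Gaussian Poincaré inequality and (3) give $\operatorname{Var}\delta_\lambda\lesssim\|g\|_2^2/(\lambda h)$, which is summable over dyadic $\lambda$. Hence, almost surely,

$$\liminf_{\lambda\to\infty}\delta_\lambda^2\ge\Omega_K(c\|g\|_2^2). \tag{16}$$

Fix a design for which (4) holds eventually, and for which (16) holds for all $h$, all $K$ and all $g$ in a countable dense subset of each $V_h$.

*Step 3 (identification).* Suppose two laws have the same distribution of $(Y,D)$, and let $m$ be the difference of their regressions in the chart. By (14), $\Lambda m=0$ for every $\lambda$.

By (7) with $s=b$, there is an integer $K$ such that $\Lambda\Pi_{1/\lambda}m\in[-K\lambda^{-a},K\lambda^{-a}]^\lambda$ for every $\lambda$. For $g$ in the dense subset of $V_h$, it follows that $\delta_\lambda\le\lambda^b|\Lambda(\Pi_{1/\lambda}m-g)|$. Combining (4), (6) with $S=Q$, and (16) gives

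$$\Omega_K(c\|g\|_2^2)^{1/2}\le C\big(h^b+\|\Pi_hm-g\|_2\big),$$

where $C$ does not depend on $h$ or $g$.

Let $g\to\Pi_hm$ and then $h\to0$. This gives $\Omega_K(c\|m\|_2^2)=0$, so $m=0$ almost everywhere. By continuity, the two laws have the same $\mu_t$ on $\Phi(Q_t)$ for $t=0,1$, and hence the same $\tau$ on $\mathcal B$. □

*Proof of Theorem 3.* Combine Theorem 2 with Proposition 1 at $N=\infty$. □
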